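# A Sharp Analysis of A Priori Attacks on Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian analysis of adversarial robustness of Viallard et al. (2021) replaces the worst perturbation of an example by the worst of $n$ random perturbations. Their distribution must be fixed before learning. We determine what this commitment costs when the distribution is chosen as well as possible. For majority votes over $K$ voters, the share of the optimal worst-case risk that such an attack can always impose on every vote is asymptotically $1-n^{-1/(K-2)}$. We *(i)* construct attacks that reach this share for any data distribution, *(ii)* prove that it cannot be improved, and *(iii)* show that, with only four voters, no attack makes the minimizers of the relaxed risk robust in general.

## 1 Introduction

The classical adversarial risk of a classifier is measured against an attacker who moves last: the perturbation is chosen once the classifier is known. Viallard et al. (2021) obtain PAC-Bayesian guarantees for majority votes by relaxing this definition. They attach a distribution over perturbations to each example, draw $n$ perturbations, and count an error if one of them fools the vote. The resulting quantity is the *averaged-max adversarial risk*.

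Their bounds hold for any perturbation distribution defined *a priori*. In their experiments, it is obtained by attacking the prior vote. The attacker thus moves first, and the learner can adapt to the attack. The relaxed risk is then optimistic. The only available control of the difference is a total variation term that depends on the posterior and can equal $1$.

We ask whether this optimism comes from the particular attack or from the order of play. *How much of the optimal worst-case risk can the best a priori attack impose on all votes at once, and how does this share grow with $n$?*

We answer this question for a finite set of $K$ voters. With one perturbation the share is exactly $1/K$. It then grows like $(\ln n)/K$, and the missing part eventually decays like $n^{-1/(K-2)}$. The optimal relaxed risk therefore converges to the optimal classical risk at a rate that does not depend on the data, the input dimension or the norm. The convergence is slow: securing half of the classical risk takes $2^{(1+o(1))K}$ perturbations.

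**Organization of the paper.** Section 2 fixes the setting and reviews earlier work. Section 3 states the main result and describes the attacks. Section 4 gives the problems on which no attack does better. The proofs are in the supplementary material.

## 2 Basics on adversarial robustness

### 2.1 General setting

Let $D$ be a distribution on examples $z=(x,y)\in\mathbb R^d\times\{-1,+1\}$, and let $B=\{\epsilon:\|\epsilon\|\le b\}$ be the set of perturbations. The voters are $K\ge2$ Borel functions $h_1,\dots,h_K:\mathbb R^d\to[-1,1]$. A posterior is a point $Q$ of the probability simplex $\Delta\subset\mathbb R^K$. Its majority vote and its margin are

$$H_Q(x)=\operatorname{sign}\sum_{k}Q_kh_k(x),\qquad M_Q(z,\epsilon)=y\sum_{k}Q_kh_k(x+\epsilon).$$

As in Viallard et al. (2021, proof of Theorem 5), a tie is an error: $(z,\epsilon)$ *fools* $Q$ when $M_Q(z,\epsilon)\le0$. We assume that, for each $x$, the set $\{(h_k(x+\epsilon))_{k\le K}:\epsilon\in B\}$ is closed, so that worst perturbations exist. This holds for continuous voters and for voters with finitely many values. We write $[N]=\{1,\dots,N\}$.

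The classical adversarial risk and its optimal value are

$$R^{\rm ROB}_D(H_Q)=\Pr_{z\sim D}\big(\exists\epsilon\in B:\ M_Q(z,\epsilon)\le0\big),\qquad R^\star=\inf_{Q\in\Delta}R^{\rm ROB}_D(H_Q).$$

An *a priori attack* is a Markov kernel $\omega$ that assigns to each example $z$ a distribution $\omega_z$ on $B$. Equivalently, it is a distribution $\mathbf D$ on pairs $(z,\epsilon)$ whose first marginal is $D$. It may depend on $D$ and on the voters, but not on $Q$. The averaged-max adversarial risk is

$$A_{\mathbf D^n}(H_Q)=\mathbb E_{z\sim D}\big[1-(1-p_Q(z))^n\big],\qquad\text{where}\quad p_Q(z)=\Pr_{\epsilon\sim\omega_z}\big(M_Q(z,\epsilon)\le0\big).$$

It is nondecreasing in $n$ and at most $R^{\rm ROB}_D(H_Q)$ (Viallard et al., 2021, Proposition 3).

### 2.2 Related works

**Order of play.** Moving first costs the attacker nothing in three known situations:

- the loss and the hypothesis class are convex (Bose et al., 2020);
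- the benchmark is the best randomized classifier (Meunier et al., 2021);
- all measurable binary classifiers are allowed (Bhagoji et al., 2019; Pydi and Jog, 2021).

None of these covers deterministic votes over given voters under the 0-1 loss. For restricted classes, Gnecco Heredia et al. (2023) characterize when randomization strictly helps the learner. They give examples with linear classifiers, including a subfamily for which the risk drops from $1$ to $0$. These results show that a gap can exist for $n=1$. To our knowledge, its size as a function of $K$ and $n$ has not been studied.

**Intersections of convex sets.** Our attacks rest on a counting lemma of Helly type (Lemma 10). Its proof combines two classical ideas. One is the exterior algebra method behind the optimal fractional Helly theorem (Kalai, 1984; see also Eckhoff, 1985). The other is the extremal argument behind Lovász's colorful Helly theorem (see Bárány, 1982).

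The closest statements we know are the matroidal colorful Helly theorem of Kalai and Meshulam (2005) and the colorful fractional Helly theorem of Bulavka et al. (2021). The latter counts colorful tuples of sets, whereas we need to count sets of colors. The binomial tail in Proposition 4 also appears in scenario optimization (Campi and Garatti, 2008). The factor $1/K$ at $n=1$ is that of the centerpoint theorem (Rado, 1946).

## 3 Optimal a priori attacks

### 3.1 The share of the risk reached a priori

**Definition 1 (A Priori Share).** Let $A_n^\star=\sup_\omega\inf_{Q\in\Delta}A_{\mathbf D^n}(H_Q)$. The a priori share is

$$\kappa(K,n)=\inf\frac{A^\star_n}{R^\star},$$

where the infimum is over all problems of Section 2.1 with $K$ voters and $R^\star>0$.

Our main result determines both this share and its complement.

**Theorem 2.** *Let $K\ge3$, $n\ge1$ and $\theta=n^{-1/(K-2)}$.*

*(i) We have $\kappa(K,1)=1/K$.*

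*(ii) We have*

$$\frac12\min\Big\{1,\frac{\ln(n+1)}K\Big\}\le\kappa(K,n)\le50\,\frac{\ln(n+1)}K\qquad\text{and}\qquad\frac\theta4\le1-\kappa(K,n)\le25\,\theta.$$

*(iii) When $K$ and $n$ both tend to infinity, at any relative speed,*

$$\frac{\kappa(K,n)}{1-\theta}\longrightarrow1\qquad\text{and}\qquad\frac{1-\kappa(K,n)}{\theta}\longrightarrow1.$$

In particular, for a fixed $\delta\in(0,1)$, the smallest $n$ that guarantees $A_n^\star\ge(1-\delta)R^\star$ is $\delta^{-(1+o(1))K}$.

### 3.2 Samples that fool every vote

Our attacks perturb several examples jointly, so that every vote is wrong on at least one of them.

**Definition 3 (Defeating Sample).** Examples $z_1,\dots,z_m$ *defeat* a set $\mathcal C\subseteq\Delta$ if there are $\epsilon_1,\dots,\epsilon_m\in B$ such that every $Q\in\mathcal C$ is fooled by some pair $(z_i,\epsilon_i)$.

Each example receives a single perturbation, common to all posteriors. Even so, small samples suffice.

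**Proposition 4.** *Let $\mathcal C\subseteq\Delta$ be nonempty, compact and convex, of dimension at most $r-1$. Suppose that $R^{\rm ROB}_D(H_Q)\ge V>0$ for all $Q\in\mathcal C$. Then, for all $m\ge1$,*

$$\Pr_{z_1,\dots,z_m\sim D}\big(z_1,\dots,z_m\text{ defeat }\mathcal C\big)\ \ge\ \Pr\big(\mathrm{Bin}(m,V)\ge r\big).$$

### 3.3 From defeating samples to attacks

Suppose that $R^\star>0$. Draw $z_1,z_2,\dots$ independently from $D$, and stop at the first time $T$ at which they defeat $\Delta$. Let $\epsilon_1,\dots,\epsilon_T$ be the corresponding perturbations, and set

$$\mathbf D=\frac1{\mathbb ET}\ \mathbb E\sum_{i=1}^T\delta_{(z_i,\epsilon_i)}.\tag{1}$$

**Theorem 5.** *Equation (1) defines an a priori attack. For all posteriors $Q$ and all $n\ge1$, it satisfies*

$$A_{\mathbf D^n}(H_Q)\ \ge\ \Bigg(1-\prod_{j=1}^n\frac{j(K-1)}{j(K-1)+1}\Bigg)R^\star\ \ge\ \Big(1-(n+1)^{-\frac1{K-1}}\Big)R^\star.$$

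The same attack serves every $n$. To resist repeated draws, a vote must concentrate its errors on few examples. However, the stopped sample avoids any set of mass $aR^\star$, with $a<1$, with probability at least $(1-a)^K$. When it does, it forces an error outside that set.

By averaging over $Q$, Theorem 5 also holds for a vote drawn at random and hidden from the attacker. Taking $n=1$, such randomization divides the optimal adversarial risk by at most $K$.

When $n$ is very large, a second attack does better. It defeats only the posteriors on one side of a moving hyperplane, which saves one dimension.

**Theorem 6.** *For $K\ge3$, there is an a priori attack such that, for all posteriors $Q$ and all $n\ge1$,*

$$A_{\mathbf D^n}(H_Q)\ \ge\ \Big(1-\big(14\sqrt K/n\big)^{\frac1{K-2}}\Big)R^\star.$$

## 4 Tightness on decision trees and linear classifiers

### 4.1 From margins to decision trees

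We describe a problem by a *table*. This is a finite list of examples $e$, each with a mass $\mu_e>0$ and a finite nonempty set $\mathcal M_e$ of affine functions on $\Delta$. These functions are the margins that a perturbation of $e$ can produce.

Every table is realized by decision trees on the real line. On $\Delta$, an affine function is linear, and after a positive rescaling its coefficients lie in $[-1,1]$. Take $b=1$ and place the examples at $3,6,9,\dots$, with arbitrary labels. Split the ball around $e$ into one interval for each element of $\mathcal M_e$. On that interval, let $y\,h_k$ be its $k$-th coefficient, and let $h_k=0$ outside the balls.

Call $e$ *rigid* if $|\mathcal M_e|=1$. For any random posterior $\tilde Q$, averaging over $\tilde Q$ and a union bound over the $n$ draws give

$$A_n^\star\ \le\ \sum_{e}\mu_e\,n_e\max_{M\in\mathcal M_e}\Pr\big(M(\tilde Q)\le0\big),\tag{2}$$

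where $n_e=1$ if $e$ is rigid and $n_e=n$ otherwise. We leave the masses unnormalized when only $A_n^\star/R^\star$ matters.

### 4.2 Limits of a priori attacks

**Matching bounds.** The next theorem complements Theorems 5 and 6.

**Theorem 7.** *Let $K\ge3$, $n\ge 1$ and $\theta=n^{-1/(K-2)}$. We have $\kappa(K,1)\le1/K$. Moreover, for every integer $s$ with $1\le s\le K-2$,*

$$\kappa(K,n)\le\frac{s+1}{K-\ln(s+1)}\left[1+7n\sqrt s\,\Big(1-\frac s{K-1}\Big)^{K-1}\right],\tag{3}$$

*and*

$$1-\kappa(K,n)\ge\frac{K-2}{K-1}\cdot\frac\theta{1+\theta}.\tag{4}$$

**Linear classifiers.** The slow growth in $n$ does not require specially designed voters. Take $h_k(x)=x_k/(1+\|x\|_1)$ for $k\le d$, and $h_{d+1}=-\sum_{k\le d}h_k$. The votes are then exactly the classifiers $\operatorname{sign}\langle w,x\rangle$ with $w\in\mathbb R^d$.

**Proposition 8.** *For these voters, with $d\ge3$, and for every $n\ge1$, there is a problem with $\ell_\infty$ perturbations such that*

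$$\frac{A_n^\star}{R^\star}\le\frac{16\ln(nd)+3}{d-1}.$$

With Theorem 5, the share for linear classifiers under $\ell_\infty$ perturbations is therefore of order $\min\{1,(\ln n)/d\}$ whenever $n\ge d$.

**Minimizers.** Under the attack of Theorem 5, an upper bound on $A_{\mathbf D^n}(H_Q)$, such as a PAC-Bayesian one, gives an upper bound on $R^\star$. It thus certifies that *some* vote is robust in the classical sense. It need not certify the vote that was learned, whatever the attack.

**Proposition 9.** *For every $n\ge1$ and $\delta\in(0,1)$, there is a problem with four voters and $R^\star\le\delta$ that has the following property. For every a priori attack, the function $Q\mapsto A_{\mathbf D^n}(H_Q)$ has minimizers, and each of them satisfies*

$$A_{\mathbf D^n}(H_Q)\le\delta\qquad\text{and}\qquad R^{\rm ROB}_D(H_Q)\ge1-\delta.$$

On this problem, the total variation term of Viallard et al. (2021, Proposition 4) is at least $1-2\delta$ at every minimizer, for every choice of $\omega$.

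## 5 Conclusion

We have measured the cost of fixing the perturbation distribution before learning a majority vote. With the best distribution, the optimal averaged-max risk approaches the optimal classical risk at the worst-case rate $n^{-1/(K-2)}$. This convergence concerns the optimal values and gives no distribution-free guarantee for the minimizers.

Several questions remain open. For a fixed $n\ge2$ and large $K$, we know $\kappa(K,n)$ only up to a constant factor; Theorem 5 suggests that it may be asymptotic to $(1+\frac12+\dots+\frac1n)/K$. We have not determined the share for linear classifiers under $\ell_2$ perturbations. Finally, our attacks require access to $D$, and we make no claim about their running time.

## References

- I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 1982.
- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
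- A. J. Bose, G. Gidel, H. Berard, A. Cianflone, P. Vincent, S. Lacoste-Julien, W. L. Hamilton. Adversarial example games. *NeurIPS*, 2020.
- D. Bulavka, A. Goodarzi, M. Tancer. Optimal bounds for the colorful fractional Helly theorem. *SoCG*, 2021.
- M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.
- J. Eckhoff. An upper-bound theorem for families of convex sets. *Geometriae Dedicata*, 1985.
- L. Gnecco Heredia, M. S. Pydi, L. Meunier, B. Negrevergne, Y. Chevaleyre. On the role of randomization in adversarially robust classification. *NeurIPS*, 2023.
- G. Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 1984.
- G. Kalai, R. Meshulam. A topological colorful Helly theorem. *Advances in Mathematics*, 2005.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
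- L. Meunier, M. Scetbon, R. Pinot, J. Atif, Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. *ICML*, 2021.
- M. S. Pydi, V. Jog. The many faces of adversarial risk. *NeurIPS*, 2021.
- R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.
- P. Viallard, G. Vidot, A. Habrard, E. Morvant. A PAC-Bayes analysis of adversarial robustness. *NeurIPS*, 2021.

# Supplementary Material

Sections A to C analyze the attacks. Sections D to F prove the results of Section 4, and Section G deduces Theorem 2.

The set of samples that defeat a given compact set is the projection of a Borel set, so it is universally measurable. Perturbations are selected by the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), which gives every Borel relation a universally measurable selection. We replace these sets and functions by Borel versions without further comment.

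## A Proof of Proposition 4

We start with a finite statement.

**Lemma 10.** *Let $\mathcal C$ be a nonempty compact convex set of dimension at most $r-1$. Let $\mathcal F_1,\dots,\mathcal F_N$ be finite nonempty families of closed convex subsets of $\mathcal C$. Say that $i$ misses a point if some member of $\mathcal F_i$ does not contain it. Call $I\subseteq[N]$ blocking if there are $F_i\in\mathcal F_i$, $i\in I$, with $\mathcal C\cap\bigcap_{i\in I}F_i=\emptyset$.*

*If every point of $\mathcal C$ is missed by at least $q$ indices, then the number of non-blocking $m$-subsets of $[N]$ is at most*

$$\sum_{j<r}\binom qj\binom{N-q}{m-j}.$$

*Proof.* If $q<r$, the sum equals $\binom Nm$, so assume $q\ge r$. Supersets of blocking sets are blocking. Choose $g_1,\dots,g_N\in\mathbb R^q$ such that any $q$ of them form a basis. Write $g_I=\bigwedge_{i\in I}g_i$, in increasing order, and use the same notation for other lists of vectors.

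*Step 1: the $g_I$ with $I$ blocking and $|I|=r$ span $\bigwedge^r\mathbb R^q$.* Otherwise, a nonzero linear form $\phi$ on $\bigwedge^r\mathbb R^q$ vanishes on all of them. Call a set *live* if it is contained in an $r$-set $J$ with $\phi(g_J)\ne0$. The empty set is live, subsets of live sets are live, and no live set is blocking.

For a live set $I$ and a choice of $F_i\in\mathcal F_i$, $i\in I$, the set $\mathcal C\cap\bigcap_{i\in I}F_i$ has a unique point of minimal Euclidean norm. Choose $I$ and the $F_i$ so that this norm is as large as possible, and call the point $p$.

The sets $F_i$ and the convex set $\{u\in\mathcal C:\|u\|_2<\|p\|_2\}$ have no common point. By Helly's theorem, at most $r$ of these sets already have no common point. The last set must be among them, since the $F_i$ all contain $p$. We may therefore assume that $|I|\le r-1$.

Since $I$ is live, there is an $(r-1)$-set $I'\supseteq I$ such that the form $u\mapsto\phi(g_{I'}\wedge u)$ is nonzero. The vectors $g_i$ for which $i$ misses $p$ span $\mathbb R^q$. Hence $\phi(g_{I'}\wedge g_i)\ne0$ for one such $i$. Then $i\notin I$, and $I\cup\{i\}$ is live. Adding a set $F_i$ that does not contain $p$ strictly increases the minimal norm, a contradiction.

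*Step 2: counting.* Let $\pi:\mathbb R^N\to\mathbb R^q$ send the standard basis vector $e_i$ to $g_i$. Take a basis $f_1,\dots,f_N$ of $\mathbb R^N$ whose last $N-q$ vectors span $\ker\pi$. The kernel of the map induced by $\pi$ on $\bigwedge^r\mathbb R^N$ is spanned by the $f_J$ with $|J|=r$ and $J\not\subseteq[q]$.

Let $\mathcal J$ be the span of the $e_I$ with $I$ blocking. It is a graded ideal of $\bigwedge\mathbb R^N$. By Step 1, each $f_J$ with $J\subseteq[q]$ and $|J|=r$ is congruent modulo $\mathcal J$ to a combination of $f_{J'}$ with $|J'|=r$ and $|J'\cap[q]|<r$.

Now let $|J|=m$ and $|J\cap[q]|\ge r$. Apply this congruence to $r$ factors of $f_J$ with indices in $[q]$. Then $f_J$ is congruent to a combination of $f_{J'}$ with $|J'|=m$ and $|J'\cap[q]|<|J\cap[q]|$. By induction, the degree-$m$ part of $(\bigwedge\mathbb R^N)/\mathcal J$ is spanned by the $f_J$ with $|J\cap[q]|<r$. Its dimension is the number of non-blocking $m$-sets, which proves the bound. ∎

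*Proof of Proposition 4.* Define

$$W_{\mathcal C}(z_1,\dots,z_m)=\min_{\epsilon_1,\dots,\epsilon_m\in B}\ \max_{Q\in\mathcal C}\ \min_{i\le m}M_Q(z_i,\epsilon_i).\tag{5}$$

The outer minimum is attained by the closedness assumption. Thus the sample defeats $\mathcal C$ if and only if $W_{\mathcal C}\le0$.

Fix $\gamma>0$ and $V'\in(0,V)$. Let $\mathcal N\subseteq\mathcal C$ be a finite set such that every point of $\mathcal C$ is at $\ell_1$-distance less than $\gamma$ from $\mathcal N$. Draw $z_1,\dots,z_N$ from $D$. For each $i\le N$ and $Q'\in\mathcal N$, let $\epsilon_{i,Q'}$ minimize $M_{Q'}(z_i,\cdot)$. Let $\mathcal F_i$ consist of the sets

$$\{Q\in\mathcal C:\ M_Q(z_i,\epsilon_{i,Q'})\ge\gamma\},\qquad Q'\in\mathcal N.$$

Set $q=\lceil V'N\rceil$. By the law of large numbers, with probability tending to $1$, every $Q'\in\mathcal N$ is fooled by $(z_i,\epsilon_{i,Q'})$ for at least $q$ indices $i$. The margin is $1$-Lipschitz in $Q$ for the $\ell_1$-norm. On this event, every point of $\mathcal C$ is therefore missed by at least $q$ indices.

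A blocking $m$-set has $W_{\mathcal C}<\gamma$. By exchangeability and Lemma 10,

$$\Pr(W_{\mathcal C}\ge\gamma)\le o(1)+\binom Nm^{-1}\sum_{j<r}\binom qj\binom{N-q}{m-j}\ \xrightarrow[N\to\infty]{}\ \Pr\big(\mathrm{Bin}(m,V')<r\big).$$

Letting $V'\uparrow V$ and $\gamma\downarrow0$ gives the claim. ∎

## B Proof of Theorem 5

The following lemma turns errors that cannot be concentrated into a bound on the averaged-max risk.

**Lemma 11.** *Let $r\ge2$ and $V,\beta\in(0,1]$. Let $p$ be a measurable function from the examples to $[0,1]$. Suppose that, for every measurable set $U$ with $D(U)<V$,*

$$\mathbb E\big[p(z)\mathbf 1_{z\notin U}\big]\ge\frac{\beta V}r\Big(1-\frac{D(U)}V\Big)^r.\tag{6}$$

*Then, for all $n\ge1$,*

$$\mathbb E\big[1-(1-p(z))^n\big]\ge V\Big(1-\int_0^1(1-\beta u^{r-1})^n\,du\Big).$$

*Proof.* Fix $c\in(0,1]$. Let $U=\{p>c\}$ and $a=\min\{1,D(U)/V\}$. Then

$$\begin{aligned}\mathbb E\min\{p,c\}&=c\,D(U)+\mathbb E[p\,\mathbf 1_{z\notin U}]\\&\ge V\Big(ca+\int_0^{1-a}\beta u^{r-1}du\Big)\ge V\int_0^1\min\{\beta u^{r-1},c\}\,du.\end{aligned}$$

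For $n=1$, take $c=1$. For $n\ge2$, integrate over $c$ using the identity

$$1-(1-p)^n=\int_0^1\min\{p,c\}\,n(n-1)(1-c)^{n-2}\,dc.\qquad∎$$

*Proof of Theorem 5.* Write $V=R^\star$. By Proposition 4 with $\mathcal C=\Delta$ and $r=K$, the time $T$ is stochastically dominated by the time of the $K$-th success in Bernoulli trials of parameter $V$. In particular, $\mathbb ET\le K/V$.

The event $\{T\ge i\}$ depends only on $z_1,\dots,z_{i-1}$. Hence, for every measurable $U$,

$$\mathbb E\sum_{i\le T}\mathbf 1_{z_i\in U}=\sum_{i\ge1}\Pr(T\ge i)\,D(U)=\mathbb ET\cdot D(U).$$

So the first marginal of $\mathbf D$ is $D$, and $\mathbf D$ is an a priori attack.

Fix $Q$ and a set $U$ of mass $\alpha<V$. Some pair $(z_i,\epsilon_i)$ with $i\le T$ always fools $Q$. Therefore

$$\mathbb ET\cdot\mathbb E[p_Q(z)\mathbf 1_{z\notin U}]\ \ge\ \Pr(z_1,\dots,z_T\notin U)=\sum_{m\ge1}(1-\alpha)^m\,{\Pr}'(T=m),$$

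where $\Pr'$ refers to examples drawn from $D$ conditioned on $z\notin U$.

Under this conditional distribution, every vote has adversarial risk at least $V'=(V-\alpha)/(1-\alpha)$. By Proposition 4, $T$ is then dominated by the time of the $K$-th success with parameter $V'$. Since $m\mapsto(1-\alpha)^m$ is nonincreasing and $(1-V')(1-\alpha)=1-V$, the last sum is at least

$$\left(\frac{V'(1-\alpha)}{1-(1-V')(1-\alpha)}\right)^K=\Big(1-\frac\alpha V\Big)^K.$$

Thus (6) holds for $p_Q$ with $r=K$ and $\beta=1$. It remains to evaluate the integral in Lemma 11. Integration by parts and the inequality $(1+u)^a\le1+au$, valid for $u\ge0$ and $a\in[0,1]$, give

$$\int_0^1(1-u^{K-1})^ndu=\prod_{j=1}^n\Big(1+\frac1{j(K-1)}\Big)^{-1}\le\prod_{j=1}^n\Big(1+\frac1j\Big)^{-\frac1{K-1}}=(n+1)^{-\frac1{K-1}}.\qquad∎$$

## C Proof of Theorem 6

**Lemma 12.** *Let $m\ge r\ge1$ be integers and $V\in(0,1]$, with $mV\le r\le(m+1)V$. Then $\Pr(\mathrm{Bin}(m,V)=r)\ge1/(7\sqrt r)$.*

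*Proof.* Since $r\le(m+1)V\le r+1$, the integer $r$ is a mode. The variance is at most $r$. By Chebyshev's inequality, a set of at most $4\sqrt r+1\le5\sqrt r$ integers has probability at least $3/4$. The mode thus has probability at least $3/(20\sqrt r)\ge1/(7\sqrt r)$. ∎

*Proof of Theorem 6.* We may assume that $V=R^\star>0$. Let $r=K-1$ and $m=\lfloor r/V\rfloor$. For $\tau\in[0,1]$, let $\Delta_\tau^-$, $\Delta_\tau^0$ and $\Delta_\tau^+$ be the subsets of $\Delta$ on which $Q_1\le\tau$, $Q_1=\tau$ and $Q_1\ge\tau$, respectively.

Draw $z_1,\dots,z_m$ from $D$ and toss a fair coin.

- On heads, choose perturbations that defeat $\Delta_\tau^-$ for the largest possible $\tau$.
- On tails, choose perturbations that defeat $\Delta_\tau^+$ for the smallest possible $\tau$.

If there is no such $\tau$, use zero perturbations. Otherwise the extreme value is attained, because $W_{\Delta_\tau^\pm}$ in (5) is continuous in $\tau$. Let $\mathbf D$ be the law of $(z_i,\epsilon_i)$ for a uniform index $i\le m$. Its first marginal is $D$.

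Fix $Q$ and let $\tau=Q_1$. Suppose that some perturbations of the sample defeat $\Delta_\tau^0$. The posteriors that they do not fool form a convex set disjoint from $\Delta_\tau^0$. This set is then disjoint from $\Delta_\tau^-$ or from $\Delta_\tau^+$. For at least one outcome of the coin, the chosen perturbations therefore defeat a set that contains $Q$.

Let $U$ have mass $\alpha<V$, and let $V'=(V-\alpha)/(1-\alpha)$. The slice $\Delta_\tau^0$ has dimension at most $r-1$. We apply Proposition 4 to $D$ conditioned on $z\notin U$, and keep one term of the binomial tail:

$$\begin{aligned}m\,\mathbb E[p_Q(z)\mathbf 1_{z\notin U}]&\ge\frac12(1-\alpha)^m\binom mr(V')^r(1-V')^{m-r}\\&=\frac12\Big(1-\frac\alpha V\Big)^r\Pr\big(\mathrm{Bin}(m,V)=r\big).\end{aligned}$$

By Lemma 12 and $m\le r/V$, Equation (6) holds with $\beta=1/(14\sqrt K)$. We conclude with Lemma 11, since

$$\int_0^1(1-\beta u^{K-2})^ndu\le\int_0^\infty e^{-n\beta u^{K-2}}du=\Gamma\Big(1+\frac1{K-2}\Big)(n\beta)^{-\frac1{K-2}}\le(n\beta)^{-\frac1{K-2}}.\qquad∎$$

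## D Proof of Theorem 7

**The case $n=1$.** Take one example of mass $1$, with the margins $1/K-Q_k$ for $k\le K$. Every posterior is fooled by one of them, so $R^\star=1$. A uniformly random vertex of $\Delta$ is fooled by each margin with probability $1/K$. Equation (2) gives $A_1^\star\le1/K$.

**Proof of Equation (3).** Let $t=s+1$ and $v=K+1-\sum_{i\le t}1/i$, so that $v\ge K-\ln t$. Define the thresholds $\tau_1=1/K$ and $\tau_i=\tau_{i-1}/(8K^2)$, and let $G_i(Q)=\{k:Q_k\ge\tau_i\}$.

*The table.* For each $k\le K$ and $i\le t$, take a rigid example of mass $1/i$ with margin $\tau_i-Q_k$. These examples fool $Q$ on a total mass $\sum_i|G_i(Q)|/i$.

Add one example of mass $v$. Its margins are indexed by the chains $G_1\subseteq\dots\subseteq G_t\subseteq[K]$ with $\sum_i|G_i|/i<v$, together with an element $j\in G_1$. They are

$$M_{G,j}(Q)=\sum_{k\ne j}c_kQ_k-K^2Q_j,\qquad c_k=\max\big(\{K\}\cup\{1/\tau_i:k\notin G_i\}\big).$$

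*The worst-case risk.* Suppose that $\sum_i|G_i(Q)|/i<v$. Take $G=G(Q)$, and let $j$ maximize $Q_j$. Then $Q_j\ge1/K$, so $j\in G_1$. For all $k\ne j$ we have $c_kQ_k\le\max\{KQ_k,1\}\le KQ_j$, which gives $M_{G,j}(Q)\le0$. Hence $R^\star\ge v$.

*The random posterior.* Draw distinct indices $j_1,\dots,j_t$ uniformly from $[K]$. For $i\ge2$, give $j_i$ the weight $\tau_{i-1}/4=2K^2\tau_i$. Give $j_1$ all the remaining weight, which is at least $1/2$. Then $G_i(\tilde Q)=\{j_1,\dots,j_i\}$, so the rigid examples contribute exactly $t$ to (2).

Fix a margin $M_{G,j}$. If $j\ne j_1$, then $M_{G,j}(\tilde Q)\ge K/2-K/4>0$. If $j=j_1$ and $j_i\notin G_i$ for some $i\ge2$, then $M_{G,j}(\tilde Q)\ge2K^2-K^2>0$. Since the $G_i$ are nested,

$$\Pr\big(M_{G,j}(\tilde Q)\le0\big)\le\frac1K\prod_{i=2}^t\frac{(|G_i|-i+1)_+}{K-i+1}=\binom Kt^{-1}\prod_{i=2}^t\frac{(|G_i|-i+1)_+}{i}.$$

If the last product is nonzero, then, using $|G_1|\ge1$, its $s$ factors sum to at most

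$$(v-1)-(t-1)+\Big(\sum_{i\le t}\frac1i-1\Big)=K-t.$$

Write $r=K-1$. The inequality of arithmetic and geometric means bounds the probability by

$$\frac tK\binom rs^{-1}\Big(\frac{r-s}s\Big)^s=\frac tK\cdot\frac{(1-s/r)^r}{\Pr(\mathrm{Bin}(r,s/r)=s)}\le\frac tK\,7\sqrt s\,\Big(1-\frac sr\Big)^r,$$

where the last step is Lemma 12. By (2),

$$\frac{A_n^\star}{R^\star}\le\frac tv+\frac tK\,7n\sqrt s\,\Big(1-\frac sr\Big)^r,$$

which implies (3).

**Proof of Equation (4).** Let $r=K-1$ and $\Omega=4r^2$, and fix integers $L>t\ge1$. For a vector $a$ of $r$ nonnegative integers, write $|a|$ for the sum of its entries.

*The table.* For each $k\le r$ and $l\in[L]$, take a rigid example of mass $1$ with margin $\Omega^lQ_K-Q_k$. Let $\ell_k(Q)$ be the number of $l\in[L]$ with $Q_k\ge\Omega^lQ_K$. These examples fool $Q$ on a total mass $|\ell(Q)|$.

For each $g\in\{0,\dots,L-1\}$, add an example $e_g$ of mass $1$ with the margins

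$$M_a(Q)=\sum_{k\le r}\Omega^{-a_k-1}Q_k-rQ_K,\qquad|a|=g.$$

*The worst-case risk.* If $|\ell(Q)|\le g$, choose $a\ge\ell(Q)$ coordinatewise with $|a|=g$. Since $a_k+1\le L$, we have $Q_k<\Omega^{a_k+1}Q_K$ for all $k\le r$. Thus $M_a(Q)\le0$, and $Q$ can be fooled on $e_g$. Every $Q$ therefore has adversarial risk at least $|\ell(Q)|+(L-|\ell(Q)|)_+\ge L$.

*The random posterior.* Draw $c$ uniformly among the vectors of $r$ nonnegative integers with $|c|=t$, and let

$$\tilde Q\propto(\Omega^{c_1+1/2},\dots,\Omega^{c_r+1/2},1).$$

Then $\ell(\tilde Q)=c$, so the examples indexed by $(k,l)$ contribute $t$ to (2). If $c_k>a_k$ for some $k$, the $k$-th term of $M_a(\tilde Q)$ is at least $2r\tilde Q_K$, so $M_a(\tilde Q)>0$. Hence $M_a$ fools $\tilde Q$ only if $c\le a$. This is impossible for $g<t$. For $g\ge t$, counting the vectors $a-c$ gives

$$\Pr\big(M_a(\tilde Q)\le0\big)\le\binom{g-t+r-1}{r-1}\Big/\binom{t+r-1}{r-1}.\tag{7}$$

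Summing over $g$ in (2), we obtain

$$\kappa(K,n)\le\frac1L\left[t+n\binom{L-t+r-1}{r}\Big/\binom{t+r-1}{r-1}\right].$$

Take $L=\lceil(1+\theta)t\rceil$ and let $t\to\infty$. The right-hand side tends to $(1+n\theta^r/r)/(1+\theta)$. Since $n\theta^r=\theta$, this gives (4). ∎

## E Proof of Proposition 8

Let $r=d-1$ and $b=1/2$, and let $e_1,\dots,e_d$ be the standard basis. All labels are $+1$. Take the example $x^0=(\frac12,\dots,\frac12,r)$ with mass $r/2$. For each $k\le r$, take the example $x^k=-25r^2(e_k+2e_d)$ with mass $1$. The perturbed versions of $x^0$ are the points $\lambda\in[0,1]^r\times[r-\frac12,r+\frac12]$.

*The worst-case risk.* Suppose that $w$ misclassifies fewer than $r/2$ of the unperturbed points $x^1,\dots,x^r$. Then $J=\{k\le r:w_k<-2w_d\}$ has more than $r/2$ elements. Let $\lambda_d=r$, let $\lambda_k=r/(2|J|)$ for $k\in J$, and let the other coordinates be $0$. Then $\langle w,\lambda\rangle<0$. Hence $R^\star\ge r/2$.

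*The random classifier.* Let $S$ be the set of values of $t$ independent uniform draws from $[r]$. Set $w_d=1$, $w_k=24r$ for $k\in S$, and $w_k=-3$ for $k\in[r]\setminus S$.

For $k\in[r]\setminus S$, every perturbation satisfies $\langle w,x^k+\epsilon\rangle\ge25r^2-\|w\|_1/2>0$. The examples $x^1,\dots,x^r$ thus contribute at most $t$, under any attack.

Now fix a perturbed version $\lambda$ of $x^0$, and suppose that $\langle w,\lambda\rangle\le0$. Then $3\sum_{k\le r}\lambda_k\ge r-\frac12\ge\frac{3r}4$, so the set $\{k\le r:\lambda_k\ge\frac18\}$ has at least $r/8$ elements. Moreover, $S$ avoids this set, since otherwise $\langle w,\lambda\rangle\ge3r-3r+\lambda_d>0$. Therefore $\Pr(\langle w,\lambda\rangle\le0)\le e^{-t/8}$.

A union bound over the $n$ draws gives $A_n^\star/R^\star\le2t/r+ne^{-t/8}$. Taking $t=\lceil8\ln(nr)\rceil$ proves the claim. ∎

## F Proof of Proposition 9

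Let $\mu=\lceil3/\delta\rceil$, $t=2n\mu$ and $L=t+1$. Take the table from the proof of Equation (4), with $K=4$. Among the examples $e_g$, keep only $e_t$, and give it the mass $\mu L$. The total mass is $(\mu+3)L$.

A posterior with $Q_4=0$ cannot be fooled on $e_t$. After normalization, $R^\star\le3/(\mu+3)\le\delta$.

Fix any attack. The function $Q\mapsto A_{\mathbf D^n}(H_Q)$ takes finitely many values, so it has minimizers. By (2) and (7), its unnormalized minimum is at most

$$t+n\mu L\Big/\binom{t+2}2=t+\frac{2n\mu}{t+2}<t+1.$$

The rigid examples contribute $|\ell(Q)|$ under every attack, so each minimizer has $|\ell(Q)|\le t$. As shown in Section D, it can then be fooled on $e_t$. After normalization, its adversarial risk is at least $\mu/(\mu+3)\ge1-\delta$, and its averaged-max risk is at most $1/(\mu+3)\le\delta$. ∎

## G Proof of Theorem 2

Write $\kappa=\kappa(K,n)$.

*(i)* Theorem 5 with $n=1$ gives $\kappa\ge1/K$, and Theorem 7 gives the reverse inequality.

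*(ii)* The lower bound on $\kappa$ follows from Theorem 5 and $1-e^{-u}\ge\frac12\min\{1,u\}$.

For the upper bound, let $s=\lceil2\ln(n+1)\rceil$, so that $s\ge2$ and $s+1\le5\ln(n+1)$. If $s>K-2$, then $\kappa\le1\le(s+1)/K$. Otherwise, the bracket in (3) is at most $1+7\sqrt s\,e^{-s/2}\le5$, and $K-\ln(s+1)\ge K/2$. In both cases $\kappa\le10(s+1)/K$.

The bound $1-\kappa\ge\theta/4$ follows from (4). The bound $1-\kappa\le25\,\theta$ follows from Theorem 6, because $14\sqrt K\le25^{K-2}$.

*(iii)* Theorems 5 and 6 give

$$\kappa\ge1-\theta^{\frac{K-2}{K-1}}\ge\frac{K-2}{K-1}(1-\theta)\qquad\text{and}\qquad1-\kappa\le(1+o(1))\,\theta.\tag{8}$$

By passing to subsequences, we may assume that $(\ln n)/K$ tends to some $\lambda\in[0,\infty]$.

- **If $\lambda=0$,** take $s=\lceil\ln n+\ln\ln n\rceil$ in (3). The bracket tends to $1$, so $\kappa\le(1+o(1))(\ln n)/K=(1+o(1))(1-\theta)$. With (8), this proves the first limit. The second holds because $1-\kappa$ and $\theta$ both tend to $1$.
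- **If $0<\lambda<\infty$,** fix $a\in(1-e^{-\lambda},1)$ and take $s=\lceil a(K-1)\rceil$ in (3). The bracket tends to $1$, so $\limsup\kappa\le a$. Letting $a\downarrow1-e^{-\lambda}$ and using (8) gives $\kappa\to1-e^{-\lambda}$. Since $\theta\to e^{-\lambda}$, both limits follow.
- **If $\lambda=\infty$,** then $\theta\to0$, and (4) with (8) proves the second limit. The first holds because $\kappa$ and $1-\theta$ both tend to $1$. ∎
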